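# How many sources can the LASSO resolve in a sector? A squared-logarithm law for direction-of-arrival estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this report we determine how many sources the noiseless LASSO can locate exactly inside an angular sector, for a uniform linear array whose dictionary covers all electrical angles. The sector is $L$ beamwidths wide, its width stays bounded away from the full circle, and the directions may be placed in the most favourable way. We show that, as $L\to\infty$, the largest set of directions that is recovered for all waveforms has
$$\frac L2+\frac{\log^2L}{2\pi^2}+O(\log L\,\log\log L)$$
elements. If recovery is required only for waveforms that are exactly orthogonal over the snapshots, the first term becomes $L$ and the second is unchanged. Equally spaced directions exceed the first term by at most $O(\log L)$, so they are not optimal in wide sectors.

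**Keywords:** DOA, LASSO, Consistency analysis, Resolution, Dual certificate, Optimal design.

## 1 INTRODUCTION

The LASSO estimates Directions Of Arrival (DOAs) by choosing the representation of the array data with the smallest sum of source magnitudes (Malioutov *et al.* 2005). Even without noise, it can fail when the sources are close. Panahi (2010, Section 6.1.2) considers the sets of directions that are recovered whatever the signal values are. He leaves their description open, and expects a trade-off in which fewer sources may be placed closer together. We study this trade-off through a counting question: *how many directions can such a set have inside a given sector?*

Later work has concentrated on a different quantity, the separation that makes *every* configuration recoverable. For $m$ sensors, call $2\pi/m$ one beamwidth. About four beamwidths suffice for large arrays (Candès and Fernandez-Granda 2014), also with several snapshots (Yang and Xie 2016). Fernandez-Granda (2016) lowered this to about $2.52$. Recovery can fail below about one beamwidth (Duval and Peyré 2015, Tang 2015). Ferreira Da Costa and Dai (2018) showed that it also fails for certain equally spaced sets, filling almost the whole circle, with spacing just below two beamwidths. For a sector of $L$ beamwidths, these results place the count between about $L/2.52$ and $L$. Translates of the Fejér kernel raise the lower bound to $L/2-O(1)$.

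We find the count to second order. For noiseless data and sectors bounded away from the full circle, it is
$$\frac L2+\frac{\log^2L}{2\pi^2}\quad\text{for arbitrary waveforms},\qquad L+\frac{\log^2L}{2\pi^2}\quad\text{for orthogonal waveforms},$$
with an error $O(\log L\log\log L)$. The first terms are those suggested by the density theorems of Beurling (1989) and Landau (1967). To our knowledge, neither the order nor the constant of the second term was known.

In the eigenvalue count of Landau and Widom (1980), the correction at a fixed threshold is a single logarithm. An essentially squared logarithm appears in a density bound for Fourier interpolation formulas (Kulikov 2021), and the square was recently shown to be necessary there (arXiv:2612.39202). That problem concerns linear reconstruction from samples. Ours requires interpolants of norm exactly one.

Our upper bound starts, as Ferreira Da Costa and Dai (2018) do, from the vanishing derivative of a certificate at the sources. We turn this into an inequality for Blaschke products. The lower bound uses the nodes of Fejér (1932) in the weighted form known from optimal design (Kiefer and Wolfowitz 1960, Karlin and Studden 1966). The main task there is to choose a weight for which the design inequality also holds *outside* the sector.

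## 2 NOTATION

| Symbol | Meaning |
|---|---|
| $m,\ n,\ T$ | numbers of sensors, sources and snapshots |
| $\phi$ | electrical angle, taken modulo $2\pi$ |
| $I=[-\alpha,\alpha]$ | the sector, with $0<\alpha\le\alpha_0<\pi$ |
| $L=\alpha m/\pi$ | width of the sector in beamwidths |
| $\mathscr P_r$ | polynomials of degree at most $r$ in $z=e^{j\phi}$, where $j^2=-1$ |
| $\Lambda=\alpha r/\pi$ | width of the sector relative to the degree $r$ |

Logarithms are natural. The number $\alpha_0$ is fixed. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\alpha_0$. We assume throughout that $L$ and $\Lambda$ exceed such a constant.

## 3 MODELING

In this chapter we define the two counts and reduce them to interpolation problems.

### 3.1 Data Model

A half-wavelength uniform linear array has steering vectors $\mathbf a(\phi)=(1,e^{j\phi},\dots,e^{j(m-1)\phi})^T$. Sources at distinct angles $\Phi=\{\phi_1,\dots,\phi_n\}$, with nonzero waveforms $\mathbf s_k\in\mathbb C^{1\times T}$, produce the data $\mathbf X=\sum_k\mathbf a(\phi_k)\mathbf s_k$. On a finite grid $\mathcal G$, the noiseless LASSO is
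$$\min\sum_{\phi\in\mathcal G}\|\mathbf s(\phi)\|_2\quad\text{subject to}\quad\sum_{\phi\in\mathcal G}\mathbf a(\phi)\mathbf s(\phi)=\mathbf X.\tag{3.1}$$

**Definition 1.** The sources are *recovered* if they form the unique solution of (3.1) on every grid containing $\Phi$. The grid is not confined to the sector. The set $\Phi$ is *consistent* if recovery holds for all $T$ and all waveforms. It is *consistent for uncorrelated sources* if recovery holds whenever $\mathbf s_k\mathbf s_l^H=0$ for all $k\ne l$.

We denote the largest sizes of such sets in $I$ by $N(m,\alpha)$ and $N^\perp(m,\alpha)$, respectively. The problem is invariant under rotation of $\phi$, so centring the sector at zero is no restriction.

### 3.2 Dual Certificates

**Definition 2.** The set $\Phi$ is a *Fejér set of degree $r$* if there are $f_1,\dots,f_n\in\mathscr P_r$ with
$$f_k(\phi_k)=1,\qquad\sum_k|f_k(\phi)|^2\le1\quad\text{for all }\phi.$$
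It is a *sign set of degree $r$* if, for every $\epsilon\in\{\pm1\}^n$, there is a real trigonometric polynomial $q$ of degree at most $r$ with $|q|\le1$ everywhere and $q(\phi_k)=\epsilon_k$ for all $k$.

**Lemma 1.**

*(a) A Fejér set of degree $r$ is consistent if $m\ge2r+3$. It is consistent for uncorrelated sources if $m\ge r+2$.*

*(b) If $\Phi$ is consistent with $m\le2r+1$ sensors, or consistent for uncorrelated sources with $m\le r+1$ sensors, then it is a sign set of degree $r$.*

*Proof.* Put $\mathbf e_k=\overline{\mathbf s_k}/\|\mathbf s_k\|_2$. A certificate is a row vector $\mathbf Q$ with entries in $\mathscr P_{m-1}$ such that $\|\mathbf Q\|_2\le1$ and $\mathbf Q(\phi_k)=\mathbf e_k$.

(a) Let $\tilde f_k=f_k\,(1+e^{j(\phi-\phi_k)})/2$. Then $\tilde f_k(\phi_l)=\delta_{kl}$, and $\sum|\tilde f_k|^2<1$ off $\Phi$. For arbitrary and for orthogonal waveforms, respectively, take
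$$\mathbf Q=\sum_k\mathbf e_k\,e^{j(r+1)(\phi-\phi_k)}|\tilde f_k|^2,\qquad\mathbf Q=\sum_k\mathbf e_k\tilde f_k.$$
These are certificates with $\|\mathbf Q\|_2<1$ off $\Phi$. The sum $\sum\mathbf Q(\phi)\mathbf s(\phi)^T$ depends only on $\mathbf X$, so it equals $\sum\|\mathbf s_k\|_2$ for every feasible $\mathbf s$. Hence the true sources are optimal, and every optimum is supported on $\Phi$. The vectors $\mathbf a(\phi_k)$ are independent because $\tilde f_k(\phi_l)=\delta_{kl}$. This gives uniqueness.

(b) The infimum of (3.1) over all grids is a norm of $\mathbf X$. If the true sources attain it, a supporting functional of this norm gives a certificate. In the first case take $T=1$, $s_k=\epsilon_ke^{-jr\phi_k}$ and $q=\operatorname{Re}(e^{-jr\phi}Q)$. In the second, let the $\mathbf s_k$ be the coordinate vectors of $\mathbb C^n$ and take $q=\sum_k\epsilon_k|Q_k|^2$. □

The proof of (a) also applies to minimization over vector measures. Our results therefore hold for the gridless method as well.

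## 4 AN UPPER BOUND

In this chapter $\Phi\subset I$ is a sign set of degree $r$. We attach a Blaschke product to $\Phi$ and compare it with one that has a known number of zeros.

### 4.1 Mapping to a Strip

Put $\beta=\alpha+1/r$, $\tau=\tan(\beta/2)$ and $\sigma=\sin(\beta/2)$. For large $\Lambda$ we have $\beta\le(\alpha_0+\pi)/2$ and $\beta\asymp\alpha$. We parametrize $(-\beta,\beta)$ by $x\in\mathbb R$ through
$$t=\tan(\phi/2)=\tau\tanh x,\qquad\phi'(x)=\frac{\sin\beta}{\cosh^2x-\sigma^2}.$$
It follows that
$$r\phi'(x)\asymp r(\beta-|\phi(x)|)\asymp\Lambda e^{-2|x|},\qquad|\phi''|\le C\phi'.\tag{4.1}$$

Let $x_k$ correspond to $\phi_k$. Any two sources can be given opposite signs, so Bernstein's inequality gives $|\phi_k-\phi_l|\ge2/r$. Also $r(\beta-|\phi_k|)\ge1$. By (4.1),
$$|x_k|\le Y:=\tfrac12\log\Lambda+C,\qquad\sum_ke^{2|x_k|}\le C\Lambda\log\Lambda.\tag{4.2}$$

On the closed strip $|\operatorname{Im}x|\le\pi/2$, define
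$$W(x)=\frac{\cosh x-\sigma}{\cosh x+\sigma},\qquad b_y(x)=\tanh\frac{x-y}2\quad(y\in\mathbb R).$$
Both have modulus one on the boundary lines. Put $B=\prod_kb_{x_k}$ and $B_k=B/b_{x_k}$.

A trigonometric polynomial $q$ of degree at most $r$ has the form $P(t)/(1+t^2)^r$ with $\deg P\le2r$. Thus
$$W(x)^rq(\phi(x))=\frac{P(\tau\tanh x)\cosh^{2r}x}{(1+\tau^2)^r(\cosh x+\sigma)^{2r}}.\tag{4.3}$$
This function is holomorphic and bounded on the closed strip, where $\operatorname{Re}\cosh x\ge0$. On the boundary lines $t$ is real or infinite, so the modulus of (4.3) there is at most $\max|q|$.

We also need the kernel $g(x)=\log\coth(|x|/2)$. It decays exponentially and satisfies
$$\int_{\mathbb R}g=\frac{\pi^2}2,\qquad g*\phi'=-\pi\log W.\tag{4.4}$$
To verify the second identity, continue $z=(1+jt)/(1-jt)$ to the strip. The function $|\log|z||$ vanishes on the boundary lines, has Laplacian $2\phi'(x)\,dx$ on the real axis, and has logarithmic poles at the two zeros of $W$. The Green function of the strip with pole $y$ is $-\log|b_y|$. Therefore
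$$|\log|z||+\log|W|-\frac1\pi\int\log|b_y|\,\phi'(y)\,dy$$
is bounded and harmonic with zero boundary values, so it vanishes. Its restriction to the real axis gives the identity.

### 4.2 Two Inequalities for Blaschke Products

**Lemma 2.** *We have $\sum_kW(x_k)^r/B_k(x_k)^2\le C\log\Lambda$.*

*Proof.* Let $q$ interpolate the signs $\epsilon_k$, and put $\chi(x)=\exp(jx-x^2/Y^2)$. Integrate $q(\phi(x))W^r\chi/B^2$ around the strip. By (4.3), the integral has modulus at most $CY$.

The polynomial $q$ has an extremum at $\phi_k$. Near $x_k$ we therefore have
$$q(\phi(x))=\epsilon_k+O((x-x_k)^2),\qquad b_{x_k}(x)^2=\tfrac14(x-x_k)^2\bigl(1+O((x-x_k)^2)\bigr).$$
So the residue at $x_k$ is $\epsilon_kc_k$, where
$$c_k=4\,(W^r\chi/B_k^2)'(x_k)$$
does not depend on the signs. We obtain $|\sum\epsilon_kc_k|\le CY$ for every $\epsilon$. Choosing the signs of $\operatorname{Re}c_k$, and then those of $\operatorname{Im}c_k$, gives $\sum|c_k|\le CY$.

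The logarithmic derivative of $W^r\chi/B_k^2$ at $x_k$ has imaginary part $1$, and $|\chi(x_k)|\ge e^{-1}$. Hence $|c_k|\ge4e^{-1}W(x_k)^r/B_k(x_k)^2$. □

**Lemma 3.** *If $B_0$ is a product of fewer than $n$ factors $b_y$, then $\sum_k|B_0(x_k)/B_k(x_k)|\ge1$.*

*Proof.* In the variable $\tanh(x/2)$, these functions are finite Blaschke products on the unit disc. If the sum is less than one, then
$$F=\sum_k\frac{B_0(x_k)}{B_k(x_k)}B_k$$
has modulus less than one on the circle. By Rouché's theorem, $B_0-F$ has fewer than $n$ zeros in the disc. But it vanishes at all $n$ points $x_k$. □

### 4.3 A Comparison Product

We construct $B_0$ by replacing cells of a density by their barycentres, a standard device in potential theory (Totik 1994).

**Lemma 4.** *There is a product $B_0$ of at most $\Lambda+\frac{\log^2\Lambda}{2\pi^2}+C\log\Lambda\log\log\Lambda$ factors $b_y$ such that*
$$\frac{B_0(x)^2}{W(x)^r}\le\frac{Ce^{2|x|}}{\Lambda\log^4\Lambda}\qquad(-Y\le x\le Y).$$

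*Proof.* Let $K=2\log\log\Lambda$, $Z=Y+K-5$, and
$$\rho(y)=\frac r{2\pi}\phi'(y)+\frac2{\pi^2}(Y+K-|y|).$$
On $[-Z,Z]$ we have $\rho>1$ and $|\rho'|\le C\rho$. For $|y|\ge Z-1$ we have $\rho\le C$.

Starting at $-Z$, divide $[-Z,Z]$ into consecutive cells $E_i$ of $\rho$-mass one, and discard an incomplete last cell. All cells have length at most one. Their number is at most
$$\frac{r\beta}\pi+\frac2{\pi^2}(Y+K)^2,$$
which is within the stated bound. Off their union $E$ we have $\rho\le C$. By (4.4) and $|y|\le|x|+|x-y|$,
$$\int_Eg(x-y)\rho(y)\,dy\ge-\frac r2\log W(x)+Y+K-|x|-C.\tag{4.5}$$

Let $y_i$ be the $\rho$-barycentre of $E_i$, and put $B_0=\prod b_{y_i}$. We claim that, for $|x|\le Y$,
$$-\log|B_0(x)|=\sum_ig(x-y_i)\ge\int_Eg(x-y)\rho(y)\,dy-C.\tag{4.6}$$
Put $\delta=1/\rho(x)$, and let $d_i$ be the distance from $x$ to $E_i$. If $d_i\le1$, then $|E_i|\asymp\delta$ and $\rho\asymp1/\delta$ on $E_i$.

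There are $O(1)$ cells with $d_i\le\delta$. Since $g(u)=-\log|u|+O(1)$ for bounded $u$, the integral over each is at most $\log(1/\delta)+C$, while $g(x-y_i)\ge\log(1/\delta)-C$.

On any other cell, the linear term of the Taylor expansion at $y_i$ integrates to zero. The error is thus at most $|E_i|^2g''(d_i)$, where $g''(u)=\cosh u/\sinh^2u$. This is $O(\delta^2/d_i^2)$ when $\delta<d_i\le1$, and $O(|E_i|e^{-d_i})$ when $d_i>1$. Both families have bounded sums, which proves (4.6).

Finally, (4.5) and (4.6) give $B_0^2W^{-r}\le Ce^{2|x|-2Y-2K}$. □

**Theorem 1.** *A sign set of degree $r$ in $I$ has*
$$n\le\Lambda+\frac{\log^2\Lambda}{2\pi^2}+C\log\Lambda\log\log\Lambda.$$

*Proof.* Suppose that $n$ exceeds the number of factors in Lemma 4. By Lemma 3 and the Cauchy–Schwarz inequality,
$$1\le\left(\sum_k\frac{B_0(x_k)^2}{W(x_k)^r}\right)\left(\sum_k\frac{W(x_k)^r}{B_k(x_k)^2}\right).$$
The first factor is at most $C/\log^3\Lambda$, by Lemma 4 and (4.2). The second is at most $C\log\Lambda$, by Lemma 2. This is impossible for large $\Lambda$. □

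### 4.4 The Case of Equal Spacing

**Theorem 2.** *An equally spaced sign set of degree $r$ in $I$ has $n\le\Lambda+C\log\Lambda$.*

*Proof.* By rotating and decreasing $\alpha$, we may assume that the extreme points are $\pm\alpha$. The spacing $s=2\alpha/(n-1)$ is at least $2/r$, so $n$ is bounded if the new $\Lambda$ is bounded. We may also assume $s\le2\pi/r$, since otherwise $n-1\le\Lambda$.

Choose $k$ with $|\phi_k|\le s$. The function $\gamma(\phi)=g(x(\phi)-x_k)$ on $(-\beta,\beta)$ decreases away from $\phi_k$, and $\beta\le\alpha+s$. Thus
$$-\log|B_k(x_k)|=\sum_{l\ne k}\gamma(\phi_l)\ge\frac1s\int_{|\phi-\phi_k|\ge s}\gamma\,d\phi\ge-\frac\pi s\log W(x_k)-C\log\Lambda.$$
The last step uses (4.4), together with $\gamma(\phi)=\log(\alpha/|\phi-\phi_k|)+O(1)$ for $|\phi-\phi_k|\le s$.

Lemma 2 now gives $(2\pi/s-r)(-\log W(x_k))\le C\log\Lambda$. Since $-\log W(x_k)\asymp\alpha$,
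$$n-1-\Lambda=\frac\alpha\pi\left(\frac{2\pi}s-r\right)\le C\log\Lambda.\qquad\square$$

## 5 A MATCHING CONSTRUCTION

In this chapter we construct Fejér sets that attain Theorem 1. We first obtain the inequality of Definition 2 on an arc, and then choose a weight that extends it to the whole circle.

### 5.1 Optimal Designs on an Arc

The following lemma is a version of the classical argument of Kiefer and Wolfowitz (1960) and Karlin and Studden (1966).

**Lemma 5.** *Let $J$ be a closed arc of length less than $2\pi$. Let $G$ be a polynomial whose zeros lie on the unit circle, avoid the interior of $J$, and include both endpoints of $J$. Let the entries of the column vector $\mathbf u(\phi)$ be a basis of $G\mathscr P_{n-1}$. Then there are $\phi_1,\dots,\phi_n\in J$ such that $\mathbf R=\sum_k\mathbf u(\phi_k)\mathbf u(\phi_k)^H$ is invertible and*
$$\mathbf u(\phi)^H\mathbf R^{-1}\mathbf u(\phi)\le1\qquad(\phi\in J).$$

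*Proof.* Among positive measures $\mu$ of mass $n$ on $J$, maximize the determinant of $\mathbf R=\int\mathbf u\mathbf u^H\,d\mu$. The maximum exists and is positive. Put $d=\mathbf u^H\mathbf R^{-1}\mathbf u$. Differentiating $\log\det\mathbf R$ along the segment from $\mu$ to a point mass gives $d\le1$ on $J$. Since $\int d\,d\mu=n$, equality holds on the support of $\mu$.

We have $d=|G|^2q$, where $q$ is a real trigonometric polynomial of degree at most $n-1$. Each support point is therefore interior to $J$, and is a zero of order at least two of
$$f=|G|^{-2}-q.$$

We now count the zeros of $f$. For $\xi<\phi<\xi+2\pi$,
$$\frac1{\sin((\phi-\xi)/2)}=\int_{\mathbb R}\frac{e^{(\phi-\xi-\pi)x}}{\cosh\pi x}\,dx.$$
Multiplying these formulas over the zeros of $G$, each taken twice, gives $|G|^{-2}=\int e^{\phi x}\nu(x)\,dx$ in the interior of $J$, with $\nu>0$. The operator
$$\mathcal L=\frac d{d\phi}\prod_{i=1}^{n-1}\left(\frac{d^2}{d\phi^2}+i^2\right)$$
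annihilates $q$, and
$$(\mathcal Lf)'=\int x^2\prod_{i=1}^{n-1}(x^2+i^2)\,e^{\phi x}\nu(x)\,dx>0.$$
So $\mathcal Lf$ has at most one zero, counted with multiplicity.

Put $t=\tan((\phi-c)/2)$, where $c$ is the midpoint of $J$. The operators $\mathcal L$ and $f\mapsto(d/dt)^{2n-1}[(1+t^2)^{n-1}f]$ have the same order and the same kernel, so they differ by a nonvanishing factor. By Rolle's theorem, $f$ has at most $2n$ zeros in the interior of $J$.

Thus $\mu$ has at most $n$ support points. It has exactly $n$, because $\mathbf R$ is invertible. If their masses are $\mu_k$, then $1=d(\phi_k)=1/\mu_k$. □

### 5.2 Choosing the Weight

In this section and the next, assume $1\le\alpha\le\max(2,\alpha_0)$. Put
$$M=r+1,\qquad\ell=\log M,\qquad\eta=\ell^5/M,\qquad\delta=\ell^4/M.$$
A quantity is *negligible* if it tends to zero faster than every power of $1/M$. All limits are uniform in $\alpha$ and $\phi$. Distances are measured on the circle.

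**Lemma 6.** *There is $h\in\mathscr P_{M-1}$, without zeros in the closed unit disc, such that $\psi=M\phi-2\arg h$ and $\kappa=|h|^2\psi'/M$ have the following properties.*

*(i) Everywhere, $\psi'=(1+o(1))M$ and $|h|^2=(1+o(1))\max\{1,\operatorname{dist}(\phi,I)/\eta\}$.*

*(ii) On $I$, $\kappa\le1+M^{-2}$. For any points $\xi_i\in I$ separated by at least $\pi/M$, we have $\sum_i(1/\kappa(\xi_i)-1)\le o(1)$.*

*(iii) $\displaystyle\frac1{2\pi}\int_I\psi'\ge\frac{\alpha M}\pi+\frac{\ell^2}{2\pi^2}-C\ell\log\ell$.*

*Proof.* Put $w=-\log\max\{1,\operatorname{dist}(\phi,I)/\eta\}$. Let $v_0$ be its convolution with a Gaussian of standard deviation $\delta$. Then
$$v_0\le0,\qquad|v_0-w|\le\delta/\eta=1/\ell.$$
Within distance $\eta/2$ of $I$, the function $v_0$ and its first two derivatives are negligible, because the Gaussian tail contributes a factor $e^{-\ell^2/8}$.

Let $D$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$, so that $D^2=-d^2/d\phi^2$. Define
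$$y=Dv_0/M,\qquad v=v_0+y.$$
The total variation of $w$ is $O(\ell)$. Hence $|\hat v_0(k)|\le C\ell|k|^{-1}e^{-k^2\delta^2/2}$ for $k\ne0$, which gives
$$|y|\le C\ell^{-3},\qquad|v_0''|/M^2\le C\ell^{-7}.\tag{5.1}$$
Since $\int w'^2\le2/\eta$, Parseval's identity also gives
$$M\int y^2+\frac1M\int y'^2\le C\ell^{-5}.\tag{5.2}$$

Let $A(z)=\hat v(0)/2+\sum_{k\ge1}\hat v(k)z^k$, so that $2\operatorname{Re}A=v$ on the circle. For $|z|\le e^\delta$,
$$|A(z)|\le C\ell+C\ell\sum_{k\ge1}\left(\frac1k+\frac1M\right)e^{k\delta-k^2\delta^2/2}\le C\ell^2.$$
The $k$th Taylor coefficient of $e^{-A}$ is therefore at most $\exp(C\ell^2-k\delta)$ in modulus. Let $h$ be the Taylor polynomial of $e^{-A}$ of degree $M-1$. As $M\delta=\ell^4$, the function $he^A-1$ and its derivative are negligible on the closed disc. So $h$ has no zeros there.

Up to negligible errors, on the circle we have
$$|h|^2=e^{-v_0-y},\qquad\frac{\psi'}M=1+\frac{Dv}M=1+y-\frac{v_0''}{M^2}.\tag{5.3}$$
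Together with (5.1), this proves (i).

On $I$, (5.3) gives $\kappa=e^{-y}(1+y)$ up to a negligible error. Hence
$$1-Cy^2-M^{-2}\le\kappa\le1+M^{-2}.$$
The one-dimensional Sobolev inequality, applied on disjoint intervals of length $\pi/M$, bounds $\sum y(\xi_i)^2$ by a constant times the left side of (5.2). There are $O(M)$ points, so (ii) follows.

For (iii), we have $\int_I\psi'=2\alpha M+\int_IDv_0+o(1)$, and
$$Dv_0(\phi)=\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{v_0(\phi)-v_0(s)}{\sin^2((\phi-s)/2)}\,ds.$$
Let $\phi\in I$. The part of the integral within distance $\eta/2$ of $\phi$ is negligible. So is the contribution of $v_0(\phi)$ to the rest. The remaining integrand is nonnegative.

We keep only the points $s=\pm(\alpha+u)$ with $3\eta\le u\le\pi-\alpha$. At these points $-v_0(s)\ge\log(u/\eta)-1>0$, and
$$\int_I\frac{d\phi}{\sin^2((\phi-s)/2)}\ge4\left(\frac1u-\frac1{u+2\alpha}\right)\ge4\left(\frac1u-\frac12\right).$$
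Consequently
$$\int_IDv_0\ge\frac2\pi\int_{3\eta}^{\pi-\alpha}\left(\frac1u-\frac12\right)\left(\log\frac u\eta-1\right)du-o(1)\ge\frac{\log^2(1/\eta)}\pi-C\ell.$$
Since $\log(1/\eta)=\ell-5\log\ell$, this proves (iii). □

### 5.3 Reference Nodes

We use the nodes of Szegő quadrature for the weight $|h|^{-2}$ (Jones *et al.* 1989), and derive the identities that we need.

Let $h^*(z)=z^M\overline{h(1/\bar z)}$. Then $h^*/h$ is a Blaschke product of degree $M$, equal to $e^{j\psi}$ on the circle. Thus $h-h^*$ has $M$ simple zeros $e^{j\xi_i}$. By Lemma 6(i), consecutive nodes $\xi_i$ are $(1+o(1))2\pi/M$ apart.

Label the nodes in $I$ as $\xi_0<\xi_1<\dots<\xi_{n+1}$, and put $J=[\xi_0,\xi_{n+1}]$. Lemma 6(iii) gives
$$n\ge\frac{\alpha M}\pi+\frac{\ell^2}{2\pi^2}-C\ell\log\ell.\tag{5.4}$$
Let $p_i\in\mathscr P_{M-1}$ be the Lagrange polynomials for all $M$ nodes, and define
$$\mathbf u=\left(\sqrt{\kappa(\xi_i)}\,p_i\right)_{i=1}^n.$$

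**Lemma 7.** *We have $\|\mathbf u\|_2^2\le\kappa$ everywhere, and $\|\mathbf u\|_2^2\le1/2$ outside $J$.*

*Proof.* Since $|h-h^*|=2|h||\sin(\psi/2)|$, the Lagrange formula gives
$$\kappa(\xi_i)|p_i(\phi)|^2=\frac{|h(e^{j\phi})|^2\sin^2(\psi(\phi)/2)}{M\psi'(\xi_i)\sin^2((\phi-\xi_i)/2)}.\tag{5.5}$$
Summing over all $M$ nodes, we also have
$$\cot\frac{\psi(\phi)}2=\sum_i\frac1{\psi'(\xi_i)}\cot\frac{\phi-\xi_i}2+\text{const},$$
because the difference of the two sides is a rational function of $z$ without poles on the sphere. Differentiation shows that the sum of (5.5) over all nodes is $\kappa(\phi)$. This proves the first claim.

Now let $\phi\notin J$, and put $d=M\operatorname{dist}(\phi,J)/(2\pi)$. Consider the periodic translates of $\xi_1,\dots,\xi_n$. On either side of $\phi$, the $k$th of them is at distance at least $(1-o(1))2\pi(d+k)/M$. Using (5.5) and $\sin^{-2}(u/2)=4\sum_{k\in\mathbb Z}(u+2\pi k)^{-2}$, we get
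$$\|\mathbf u\|_2^2\le(1+o(1))|h|^2\frac2{\pi^2}\sum_{k\ge1}\frac1{(d+k)^2}\le(1+o(1))|h|^2\min\left\{\frac13,\frac2{\pi^2d}\right\}.$$
By Lemma 6(i), $|h|^2\le(1+o(1))\max\{1,2\pi d/\ell^5\}$. The product is at most $1/3+o(1)$. □

### 5.4 The Fejér Set

**Theorem 3.** *For $0<\alpha\le\alpha_0$, the sector $I$ contains a Fejér set of degree $r$ with*
$$n\ge\Lambda+\frac{\log^2\Lambda}{2\pi^2}-C\log\Lambda\log\log\Lambda.$$

*Proof.* First let $1\le\alpha\le\max(2,\alpha_0)$. The entries of $\mathbf u$ form a basis of $G\mathscr P_{n-1}$, where $G$ vanishes at the $M-n$ nodes other than $\xi_1,\dots,\xi_n$. Take $\phi_1,\dots,\phi_n$ and $\mathbf R$ from Lemma 5, and put
$$\mathbf U=[\mathbf u(\phi_1)\ \cdots\ \mathbf u(\phi_n)],\qquad(f_1,\dots,f_n)^T=\mathbf U^{-1}\mathbf u.$$
Then $f_k\in\mathscr P_r$ and $f_k(\phi_l)=\delta_{kl}$. Moreover, $\sum|f_k|^2=\mathbf u^H\mathbf R^{-1}\mathbf u$, which is at most one on $J$.

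To bound this sum outside $J$, we show that $\mathbf R$ is close to the identity. By Lemmas 7 and 6(ii),
$$\operatorname{tr}\mathbf R=\sum_k\|\mathbf u(\phi_k)\|_2^2\le n+o(1).$$
The vector $\mathbf u(\xi_i)$ is $\sqrt{\kappa(\xi_i)}$ times the $i$th coordinate vector. By Lemmas 5 and 6(ii),
$$\operatorname{tr}\mathbf R^{-1}=\sum_{i=1}^n\frac{\mathbf u(\xi_i)^H\mathbf R^{-1}\mathbf u(\xi_i)}{\kappa(\xi_i)}\le\sum_{i=1}^n\frac1{\kappa(\xi_i)}\le n+o(1).$$
The eigenvalues of $\mathbf R$ thus satisfy $\sum_i(\lambda_i+\lambda_i^{-1}-2)\le o(1)$. Every term is nonnegative, so all $\lambda_i$ tend uniformly to one.

Outside $J$, Lemma 7 now gives $\sum|f_k|^2\le2\|\mathbf u\|_2^2\le1$. So $\{\phi_k\}$ is a Fejér set. Its size is given by (5.4), where $\ell=\log\Lambda+O(1)$.

For $\alpha<1$, put $K=\lceil1/\alpha\rceil$. Apply the case just proved with half-width $K\alpha\in[1,2)$ and degree $\lfloor r/K\rfloor$. This changes $\Lambda$ by less than one. The polynomials $f_k(K\phi)$ show that $\{\phi_k/K\}\subset I$ is a Fejér set of degree $r$. □

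## 6 THE NUMBER OF RESOLVABLE SOURCES

We now return to the array and combine the two bounds.

**Theorem 4.** *Fix $\alpha_0<\pi$. For the noiseless problem (3.1), uniformly over $m$ and $0<\alpha\le\alpha_0$ as $L=\alpha m/\pi\to\infty$,*
$$N(m,\alpha)=\frac L2+\frac{\log^2L}{2\pi^2}+O(\log L\log\log L),$$
$$N^\perp(m,\alpha)=L+\frac{\log^2L}{2\pi^2}+O(\log L\log\log L).$$
*Among equally spaced sets, the corresponding counts are at most $L/2+C\log L$ and $L+C\log L$.*

*Proof.* For $N$, use Lemma 1(a) and Theorem 3 with $r=\lfloor(m-3)/2\rfloor$. Then use Lemma 1(b) and Theorem 1 with $r=\lfloor m/2\rfloor$. In both cases $\Lambda=L/2+O(1)$, so $\log^2\Lambda=\log^2L+O(\log L)$.

For $N^\perp$, use $r=m-2$ and $r=m-1$ in the same way. The last statement follows from Lemma 1(b) and Theorem 2. □

**Remark.** Inverting the first formula gives the trade-off between number and spacing. Under the same assumptions, the narrowest sector holding a consistent set of $n$ directions is
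$$2n-\frac{\log^2n}{\pi^2}+O(\log n\log\log n)$$
beamwidths wide. The best average spacing thus approaches two beamwidths from below, with a deficit asymptotic to $\log^2n/(\pi^2n)$.

## 7 CONCLUSION

In this report we counted the best-placed directions that the noiseless LASSO recovers in a wide sector bounded away from the full circle. The analysis shows that:

- To first order, a source needs two beamwidths for arbitrary waveforms and one beamwidth for exactly orthogonal waveforms.
- In both cases the sector holds $(1+o(1))\log^2L/(2\pi^2)$ additional sources, and no more.
- Attaining this gain requires unequal spacing.

The theorem concerns the best configuration, and does not say that every set of this size is consistent. It is also asymptotic. The second term is only about $2.4$ at $L=1000$, and we have not computed the constants in the error term.

### 7.1 Suggestions For Future Work

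- Is there a true third term of order $\log L\log\log L$?
- How much of the gain remains if a fixed level of robustness to noise is required?
- Does each component of a union of separated sectors contribute its own squared logarithm? The upper bound follows by adding Theorem 1 over the components, but Lemma 5 uses a single arc.
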